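# The Minimax Risk of Community Detection in Inhomogeneous Random Hypergraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study community detection in $d$-uniform random hypergraphs in which each hyperedge has its own probability, lying in a known interval determined by its community pattern. The order $d\ge3$ and the number $K$ of communities are fixed, and the communities have approximately equal sizes. We give a necessary and sufficient condition for the minimax risk to vanish, and determine its exponent. For $d\ge4$, the single-node Rényi exponent of the homogeneous model can be wrong: a hidden set of nodes may imitate another community, and the risk may decay only polynomially in the degree $S$. Suppose that the intervals are a common vanishing multiple of fixed positive intervals, and that $s\ge2$ nodes of a hyperedge must move between two communities to produce a disjoint interval. Then the risk has order $(\log S/S)^{1/(s-1)}$, provided that $S\to\infty$ and this order is much larger than $1/n$. If also $s=2$ or $K=2$, we find the exact leading constant.**

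## I. INTRODUCTION

Community detection asks for a hidden assignment $\sigma:[n]\to[K]$, given a network whose connections depend on it. In the stochastic block model (SBM), an edge appears with probability $p$ inside a community and $q$ across communities.

Zhang and Zhou [1] showed that the minimax proportion of misclassified nodes in the SBM decays exponentially, at a rate given by a Rényi divergence of order $\frac12$. Their parameter space is inhomogeneous: edge probabilities need only be at least $p$ inside communities and at most $q$ across them. The homogeneous model is nevertheless least favorable. The exponent even survives a monotone adversary [2], [3].

Lin, Chien and Wang [4] found the minimax exponent of the homogeneous 3-uniform hypergraph model. They later treated every fixed order [5], under regularity conditions. A second line of work determines exact recovery thresholds for general probability tensors [6], [7]. In these hypergraph results the probabilities are constant on blocks, and the answer comes from testing one node when all other labels are known. The first open direction listed in [4] is to pass to a general parameter space, as in [1].

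In this work we remove homogeneity, keeping $K$ fixed and the sizes approximately equal. Hypergraphs have intermediate patterns, such as a group with one outsider, whose probabilities are naturally bounded on both sides. We therefore attach an interval to each pattern.

Our main contribution is the minimax exponent for this space, which shows how far the formula of [4] extends. For $d=3$ it survives, with suitable endpoints of the intervals. For $d\ge4$ it can fail entirely. As an example, take $d=4$, $K=2$ and a fixed ratio $p/r>1$. Give probability $p$ to the pattern $(4,0)$ and $r$ to $(2,2)$. If all $(3,1)$ hyperedges share one probability in $[r,p]$, the risk is $\exp(-\Theta(n^3p))$. If their probabilities may vary within $[r,p]$, we prove that the risk is
$$(1+o(1))\,\frac{16\log(n^3p)}{n^3(p-r)\log(p/r)}\qquad\text{for }1\ll n^3p\ll n\log n .$$

The lower bounds embed versions of the hidden community problem of Hajek, Wu and Xu [8], and our formulas have the shape of their recovery conditions. We also use a truncated second moment argument, as in [9]. The upper bounds show that nothing in the parameter space is worse than these embeddings. They use Huber's least favorable tests [10], Birgé's tournament [11], and an entropy argument in the spirit of the area theorem of coding theory [12].

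## II. PROBLEM FORMULATION

*Notations:* We write $f\sim g$ if $f/g\to1$, and $\bar t\triangleq1-t$. The unit vectors of $\mathbb Z^K$ are $u_1,\dots,u_K$, and $|g|$ is the sum of the coordinates of $g$. Hamming distance is $d_H$, and $D(x\|y)$ is the Kullback–Leibler divergence between $\mathrm{Ber}(x)$ and $\mathrm{Ber}(y)$. Positive constants $c,C$ do not depend on $n$, which is assumed large. "W.h.p." means with probability $1-o(1)$.

### A. Hypergraph Model

Fix $d\ge3$ and $K\ge2$. Let $n'\triangleq\lfloor n/K\rfloor$ and $1/n'\le\eta\to0$. As in [4], the set $\Sigma$ of admissible assignments consists of those whose community sizes all lie in $[(1-\eta)n',(1+\eta)n']$.

For a $d$-set $\mathsf e$, let $h_\sigma(\mathsf e)\in\mathbb Z_{\ge0}^K$ be the histogram of its labels. Each histogram $h$ has a known closed interval $J_h\subseteq[0,1]$ that meets $(0,1)$. It may depend on $n$, and it is unchanged when the coordinates of $h$ are permuted. Put $J_\sigma(\mathsf e)\triangleq J_{h_\sigma(\mathsf e)}$ and
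$$\Theta\triangleq\{(\sigma,\theta)\mid\sigma\in\Sigma,\ \theta_{\mathsf e}\in J_\sigma(\mathsf e)\ \text{for all }\mathsf e\}.$$
We observe independent variables $A_{\mathsf e}\sim\mathrm{Ber}(\theta_{\mathsf e})$. The homogeneous model is the case in which every interval is a point.

Let $\psi_t(x,y)\triangleq-\log(x^{\bar t}y^t+\bar x^{\bar t}\bar y^t)$. This is concave in $t\in[0,1]$, and $I_{xy}\triangleq2\psi_{1/2}(x,y)$ is the Rényi divergence of order $\frac12$. A *nearest pair* of intervals $J,J'$ is a pair $(x,y)\in J\times J'$ minimizing $|x-y|$. Divergences between intervals are evaluated at a nearest pair, so they vanish when the intervals meet.

### B. Performance Measure

Let $\mathrm{dist}(\sigma,\sigma')$ be the least Hamming distance between $\sigma$ and a relabeling of $\sigma'$. The minimax risk, over possibly randomized estimators, is
$$\mathrm R^*\triangleq\inf_{\hat\sigma}\sup_{(\sigma,\theta)\in\Theta}\frac1n\,\mathbb E\,\mathrm{dist}(\sigma,\hat\sigma).$$

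## III. MAIN RESULTS

### A. Contributions

For $g\in\mathbb Z^K_{\ge0}$ let $N_g\triangleq\prod_a(n')^{g_a}/g_a!$. The information in the hyperedges containing $s$ nodes that move together is
$$E_s(t)\triangleq\sum_{|g|=d-s}N_g\,\psi_t(J_{g+su_1},J_{g+su_2}),\qquad E_s\triangleq E_s(\tfrac12).$$
By symmetry, any two labels give the same function, and $E_s(t)=E_s(\bar t)$. If $\gamma_s$ is the largest $\psi_{1/2}$ in this sum, then $E_s=\Theta(n^{d-s}\gamma_s)$. When nodes move between labels 1 and 2, the interval changes only through $\min(h_1,h_2)\le d/2$. Hence
$$\gamma_i\le\max_{j\le d/2}\gamma_j\quad\text{for every }i.\tag{1}$$

Let $\kappa$ be $\min_{2\le s\le d/2}E_s^{-1/(s-1)}$, truncated to $[1,n]$. An empty minimum is $\infty$. Define
$$\Lambda\triangleq\log\frac n\kappa,\qquad F\triangleq\max_{0\le t\le1}\{E_1(t)+t\Lambda\}.$$
Note that $\max(E_1,\Lambda)\le F\le E_1+\Lambda$.

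**Main Theorem:** *In the model of Section II, $\mathrm R^*\to0$ if and only if $F\to\infty$. In that case,*
$$\log\mathrm R^*\sim-F.$$

Roughly, $\kappa$ nodes can hide in the wrong community, and $e^{-\Lambda}$ is the prior odds that a given node is one of them. The two directions are stated separately.

**Theorem 3.1:** *If $F\to\infty$, then $\mathrm R^*\ge e^{-(1+o(1))F}$. Along any subsequence on which $F$ is bounded, $\mathrm R^*$ is bounded away from zero.*

**Theorem 3.2:** *If $F\to\infty$, then $\mathrm R^*\le e^{-(1-o(1))F}$.*

We obtain a finer result in the following *polynomial regime*.

- (P1) $J_h=\rho B_h$, where the $B_h\subset(0,\infty)$ are fixed compact intervals and $\rho\to0$.
- (P2) There is a least $s$ with $E_s>0$, and $s\ge2$.
- (P3) $S\triangleq\rho n^{d-1}\to\infty$ and $S/\log S=o(n^{s-1})$.

By (1), $s\le d/2$. Put $L\triangleq(\log S)/(s-1)$.

A *move* is a pair $\alpha=(a\to b)$ of distinct labels, with $\alpha^-\triangleq u_a$ and $\alpha^+\triangleq u_b$. An ordered pair of moves $(\alpha,\beta)$ *conflicts* if, for some $g$ with $|g|=d-s$,
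$$J_{g+(s-1)\alpha^++\beta^-}\cap J_{g+(s-1)\alpha^-+\beta^+}=\varnothing.\tag{2}$$
A move always conflicts with its reverse, and never with itself. For a nonnegative vector $\mathbf x$ indexed by moves, let
$$\Phi(\mathbf x)\triangleq\frac1{s!}\sum_{\alpha_1,\dots,\alpha_s}x_{\alpha_1}\cdots x_{\alpha_s}\sum_{|g|=d-s}N_g\,D\big(J_{g+\sum_i\alpha_i^+}\,\big\|\,J_{g+\sum_i\alpha_i^-}\big).$$
Call $\mathbf x$ *feasible* if its support contains no conflicting pair and $\Phi(\mathbf y)\le L|\mathbf y|$ for all $0\le\mathbf y\le\mathbf x$. Let $k^*$ be the maximum of $|\mathbf x|$ over feasible vectors.

Since $\Phi(\mathbf x)=\Theta(\rho n^{d-s}|\mathbf x|^s)$, we have $k^*=\Theta\big(n(\log S/S)^{1/(s-1)}\big)$. Thus every $k=\Theta(k^*)$ satisfies
$$k\to\infty,\qquad\log(n/k)\sim L,\qquad\rho k^sn^{d-s}=\Theta(kL).\tag{3}$$

**Theorem 3.3:** *Under (P1)–(P3),*
$$c\,k^*/n\le\mathrm R^*\le(1+o(1))\,k^*/n.$$
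*If moreover $s=2$ or $K=2$, then $\mathrm R^*\sim k^*/n$.*

For $d\le5$, condition (P2) forces $s=2$, so the constant is determined for every $K$. The lower bounds are proved in Section IV and the upper bounds in Section V.

### B. The Cost of Inhomogeneity

For $d=3$ we have $\Lambda=0$, and the Main Theorem reads as follows.

**Corollary 3.1:** *Let $d=3$ and $0<r\le q_-\le q_+\le p<1$. Assign the intervals $[p,1]$, $[q_-,q_+]$ and $[0,r]$ to hyperedges with one, two and three labels. Then*
$$-\log\mathrm R^*\sim\frac{(n')^2}2I_{pq_+}+(K-2)(n')^2I_{q_-r},$$
*provided that the right side diverges.*

The two terms use different endpoints. If $K\ge3$ and $q_-<q_+$, the right side is therefore smaller than the exponent in [4] for every homogeneous submodel. For $d\ge4$ the loss can be much greater.

**Corollary 3.2:** *Let $d\ge4$, let $p/r>1$ be fixed, and let $1\ll n^{d-1}p\ll n\log n$. Suppose that hyperedges inside one community have probability $p$, those with exactly $d-1$ nodes in one community have probabilities in $[r,p]$, and all others have probability $r$. Then*
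$$\mathrm R^*\sim\frac{2(d-2)!\,K^{d-2}\log(n^{d-1}p)}{n^{d-1}}\ \max_{1\le i<K}\left(\frac{D(r\|p)}i+\frac{D(p\|r)}{K-i}\right)^{-1}.$$

*Proof:* Here $s=2$. A set of moves has no conflict exactly when no label is both a source and a target. With $N=(n')^{d-2}/(d-2)!$,
$$\Phi(\mathbf x)=\frac N2\Big(D(r\|p)\sum_a\Big(\sum_bx_{a\to b}\Big)^2+D(p\|r)\sum_b\Big(\sum_ax_{a\to b}\Big)^2\Big).$$
If a feasible $\mathbf x$ has $i$ sources, Cauchy–Schwarz gives
$$|\mathbf x|\le\frac{2L}N\Big(\frac{D(r\|p)}i+\frac{D(p\|r)}{K-i}\Big)^{-1}.$$
The uniform vector of this size on $i$ sources and $K-i$ targets is feasible. Indeed, for $\mathbf y\le\mathbf x$ the two sums of squares are at most $|\mathbf y||\mathbf x|/i$ and $|\mathbf y||\mathbf x|/(K-i)$. Apply Theorem 3.3. ∎

*Remark.* Both terms of $F$ can matter at once. Take $d=4$, $K=2$ and $p=n^{-5/2}$, with $J_{(4,0)}=\{p\}$, $J_{(3,1)}=[p/2,q]$ and $J_{(2,2)}=\{p/2\}$. Choose $q<p$ so that $E_1=\Theta(\log n)$. Then $\Lambda\sim\frac12\log n$ and $E_1(t)\sim4t\bar tE_1$. Hence $F\sim(4E_1+\Lambda)^2/(16E_1)$ if $\Lambda\le4E_1$, and $F\sim\Lambda$ otherwise.

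### C. Implications to Exact Recovery

**Corollary 3.3:** *If $\liminf F/\log n>1$, some estimator recovers the partition w.h.p., uniformly over $\Theta$. If $E_1=0$, every estimator has worst-case success probability $O(1/n)$, whatever the density.*

*Proof:* The first claim follows from Markov's inequality. For the second, run the construction in the proof of Theorem 3.1 with $k=0$. The $\Theta(n)$ singletons $T$ give different partitions and the same distribution. ∎

## IV. MINIMAX LOWER BOUND

Our priors alter a base assignment $\sigma^\circ$ on a small random set. We first remove the label permutation from the loss.

**Lemma 4.1:** *Suppose that every class of $\sigma^\circ$ has at least $n/(2K)$ nodes, and let $m\le n/(12K)$. Every $\hat\sigma$ determines a set $\hat T$, with $|\hat T|\le2m$, such that $\mathrm{dist}(\sigma,\hat\sigma)\ge|T\triangle\hat T|$ whenever $T=\{v\mid\sigma(v)\ne\sigma^\circ(v)\}$ has at most $m$ nodes.*

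Second, we bound the error of a test with unequal priors.

**Lemma 4.2:** *Let $P_0=\bigotimes_i\mathrm{Ber}(x_i)$ and $P_1=\bigotimes_i\mathrm{Ber}(y_i)$, where each pair $(x_i,y_i)\in(0,1)^2$ occurs at least $N$ times. Let $\lambda\ge0$ and $G=\max_{t\in[0,1]}\{\sum_i\psi_t(x_i,y_i)+t\lambda\}$. For $0<\delta<\frac12$,*
$$\sum_A\min\{P_0(A),e^{-\lambda}P_1(A)\}\ge\exp\Big(-(1+2\delta)G-\delta^{-1}\sqrt{4G+2G^2/N}\Big).$$

Third, we choose probabilities under which the hidden nodes reveal little about one another.

**Lemma 4.3:** *Let $k=\lfloor\kappa/(24K(1+F))\rfloor$. There are numbers $x_h^j\in J_{h+j(u_2-u_1)}$, for $0\le j\le h_1$, such that $(x_h^0,x_h^1)$ is a nearest pair whenever $h_1\ge1$. If $k\ge1$, they also satisfy*
$$k^jn^{d-1-j}\,\psi_{1/2}(x_h^j,x_h^{j+1})\le C\qquad(1\le j<h_1).$$

*Proof of Theorem 3.1:* Take community sizes $n_a\in\{n',n'+1\}$ with $n_2=n'$. Let $\sigma^\circ$ have sizes $(n_1+k,n_2-k,n_3,\dots,n_K)$, and let $V$ be its first class. For $T\subset V$ of size $k$ or $k+1$, moving $T$ to label 2 gives an assignment in $\Sigma$. Set
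$$\theta_{\mathsf e}=x^{|\mathsf e\cap T|}_{h},\qquad h=h_{\sigma^\circ}(\mathsf e),$$
and call the resulting law $P_T$. Choose each size with probability $\frac12$, and then choose $T$ uniformly.

Let $\lambda=\log\frac{|V|-k}{k+1}$. For every $k$-set $W$ and every $v\in V\setminus W$, pair the error at $v$ under $W$ with the error at $v$ under $W\cup\{v\}$. This gives
$$\mathbb E|T\triangle\hat T|\ge\frac{|V|-k}2\,\min_{W,v}\sum_A\min\{P_W(A),e^{-\lambda}P_{W\cup\{v\}}(A)\}.$$

The two laws differ only on hyperedges containing $v$. Those that also meet $W$ have total $\psi_{1/2}$ at most $C$, by Lemma 4.3. Their joint laws $Q_0,Q_1$ thus satisfy $\sum\min(Q_0,Q_1)\ge\frac12e^{-2C}$, by Cauchy–Schwarz. Removing these hyperedges costs only a constant factor.

Among the remaining hyperedges, the nearest pair of $J_{g+u_1},J_{g+u_2}$ is used by between $cn^{d-1}$ and $(1+o(1))N_g$ hyperedges for each $g$. Discard the factors with equal parameters. Lemma 4.2 applies with $N\to\infty$ and
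$$G\le(1+o(1))F+\log(24K(1+F)).$$
Lemma 4.1 now proves both claims, on letting $\delta\to0$ slowly in the first and fixing $\delta$ in the second. ∎

The leading constant requires hiding a larger set.

**Lemma 4.4:** *Assume (P1)–(P3). Let $\mathbf x$ be feasible, with $|\mathbf x|=\Theta(k^*)$. If $s=2$, or if $\mathbf x$ is supported on one move, then $\mathrm R^*\ge(1-o(1))|\mathbf x|/n$.*

*Proof of the lower bounds in Theorem 3.3:* One move always supports a feasible vector of size $ck^*$. For $K=2$, every feasible vector is supported on one move. For $s=2$, Lemma 4.4 applies directly to a maximizer. ∎

Lemmas 4.1–4.4 are proved in Appendix A.

## V. MINIMAX UPPER BOUND

Write $\sigma_0$ for the true assignment. For disjoint intervals $J,J'$ with nearest pair $(x,y)$, let $z_{J,J'}$ be the log-likelihood ratio of $\mathrm{Ber}(y)$ to $\mathrm{Ber}(x)$. Set $z_{J,J'}=0$ if they meet. Then $z_{J',J}=-z_{J,J'}$. By monotonicity, for $t\in[0,1]$,
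$$\mathbb Ee^{tz_{J,J'}(A_{\mathsf e})}\le e^{-\psi_t(J,J')}\ \text{ if }\theta_{\mathsf e}\in J,\qquad\mathbb Ez_{J,J'}(A_{\mathsf e})\ge D(J'\|J)\ \text{ if }\theta_{\mathsf e}\in J'.\tag{4}$$
Abbreviate $z_{\mathsf e}(\sigma,\sigma')\triangleq z_{J_\sigma(\mathsf e),J_{\sigma'}(\mathsf e)}(A_{\mathsf e})$.

We split the data deterministically.

**Lemma 5.1:** *Given at most three fractions $\delta_i\ge1/\log n$ with sum one, the $d$-sets can be partitioned into batches with the following property. Let $Q,V_1,\dots,V_K$ be disjoint node sets, with $|Q|\le d-2$, and let $|g|=d-|Q|$. Among the $d$-sets formed from $Q$ and $g_a$ nodes of each $V_a$, batch $i$ contains*
$$\delta_i\prod_a\binom{|V_a|}{g_a}\pm n^{d-|Q|-1/3}.$$

A *tournament* consists of a set of candidates, a distance, and a relation under which at least one of any two candidates beats the other. Let $\mathrm{rad}(\sigma)$ be the largest distance from $\sigma$ to a candidate that beats it. The winner $\hat\sigma$ minimizes $\mathrm{rad}$. If $\sigma_0$ is a candidate, then $\hat\sigma$ is within $\mathrm{rad}(\sigma_0)$ of it, whichever of the two beats the other.

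The *basic tournament* on a batch has candidates $\Sigma$ and distance $\mathrm{dist}$. In it, $\sigma'$ beats $\sigma$ if the sum $Z(\sigma,\sigma')$ of $z_{\mathsf e}(\sigma,\sigma')$ over the batch is nonnegative.

**Lemma 5.2:** *There is a constant $C_0=C_0(d,K)$ with the following property. Let $1\le s\le d/2$ and $dK^2\le m_0\le n$, and suppose that $\delta_im_0^{s-1}E_s\ge C_0\log(enK/m_0)$. Then the basic tournament on batch $i$ satisfies*
$$\mathbb P\{\mathrm{rad}(\sigma_0)\ge m_0\}\le2\exp(-c\,\delta_im_0^sE_s).$$

A *patch* of a reference assignment is an assignment $\tau$, viewed together with the set $W(\tau)$ on which the two differ. Write $|\tau|=|W(\tau)|$. Suppose that variables $G(\tau)$ are indexed by patches supported in a fixed set of $n_0$ nodes, and that $\mathbb Ee^{tG(\tau)}\le\nu^{|\tau|}$ for some $t>0$. Jensen's inequality gives
$$\mathbb E\max_\tau G(\tau)\le\frac1t\log\sum_{m\ge0}\frac{(n_0K\nu)^m}{m!}=\frac{n_0K\nu}t.\tag{5}$$

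To gain the term $t\Lambda$, we run a second tournament that favors the first winner.

**Lemma 5.3:** *Suppose that $\Lambda\to\infty$ and $E_1<\Lambda^2$, and put $m_0=\kappa\Lambda^4$. Given a fixed $\tilde\sigma\in\Sigma$ with $\mathrm{dist}(\tilde\sigma,\sigma_0)\le m_0$ and a batch of fraction $1-1/\Lambda$, some estimator has risk at most $e^{-(1-o(1))F}$, uniformly.*

*Proof of Theorem 3.2:* By passing to subsequences, it suffices to treat two cases.

*1) Case $E_1\ge\Lambda^2$:* Here $F\sim E_1$. Run the basic tournament on all the data, and put $m_0=n/\min(E_1,\sqrt n)=o(n)$. Lemma 5.2 with $s=1$ gives $\mathbb P\{\mathrm{rad}(\sigma_0)\ge m_0\}\le2e^{-c\sqrt nE_1}$.

Outside this event, $\mathrm{rad}(\sigma_0)$ is at most the maximum of $G(\tau)=\frac12Z(\sigma_0,\tau)+|\tau|$ over patches of $\sigma_0$ with $|\tau|<m_0$. Apply (4), counting only hyperedges that meet $W(\tau)$ once. We get $\mathbb Ee^{G(\tau)}\le e^{-(1-o(1))E_1|\tau|}$, and (5) gives the result.

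*2) Case $E_1<\Lambda^2$:* Now $\Lambda\to\infty$ and $F\le2\Lambda^2$. Some $s\in[2,d/2]$ has $\kappa^{s-1}E_s\ge1$. Run the basic tournament on a batch of fraction $1/\Lambda$. By Lemma 5.2, its winner is within $\kappa\Lambda^4$ of $\sigma_0$, except with probability $2e^{-c\Lambda^7}\le e^{-F}$. Apply Lemma 5.3 to the other batch. ∎

For the leading constant we work with an arbitrary prior.

**Lemma 5.4:** *Assume (P1)–(P3), and fix a small $\delta>0$ and $M\ge1$. Let $\tilde\sigma\in\Sigma$, and consider any finitely supported prior on $\Theta$ under which $d_H(\sigma,\tilde\sigma)\le Mk^*$. Using two batches of fractions $1-2\delta$ and $\delta$, some estimator makes at most $(1+C\delta+o(1))k^*$ errors in expectation. Here $C$ depends only on $K$, and the bound is uniform in $\tilde\sigma$ and the prior.*

*Proof of the upper bound in Theorem 3.3:* There are finitely many deterministic estimators, and $\Theta$ is compact. By the minimax theorem, it suffices to bound the Bayes risk uniformly over finitely supported priors.

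Run the basic tournament on a batch of fraction $\delta$. By Lemma 5.2 and (3), for a large constant $M$ its winner $\tilde\sigma$ is within $Mk^*$ of the truth, except with probability $e^{-\Omega(k^*L)}=o(k^*/n)$. Condition the prior on this batch and on that success event, and relabel $\sigma$ to be closest to $\tilde\sigma$. Given $(\sigma,\theta)$, the other two batches keep their original law. Apply Lemma 5.4 and let $\delta\downarrow0$. ∎

Lemmas 5.1–5.4 are proved in Appendix B.

## VI. EXTENSIONS

Three questions are left open here.

- *The remaining constants:* For $s\ge3$ and $K\ge3$, Theorem 3.3 gives only the order of the risk. Conflicts among more than two moves may then matter.
- *Unequal sizes and growing $K$:* Our proof of Lemma 5.2 uses both nearly equal sizes and fixed $K$.
- *Efficient algorithms:* Our estimators take exponential time. The least favorable models contain hidden community problems, for which a computational gap is suspected [8].

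## APPENDIX A: PROOFS OF THE LOWER BOUND LEMMAS

### A. Proof of Lemma 4.1

Relabel $\hat\sigma$ to be closest to $\sigma^\circ$. If the two differ on more than $2m$ nodes, take $\hat T=\varnothing$. Then $\mathrm{dist}(\sigma,\hat\sigma)\ge m\ge|T|$.

Otherwise let $\hat T$ be their disagreement set, so that $|T\triangle\hat T|\le d_H(\sigma,\hat\sigma)\le3m$. Any other relabeling of $\hat\sigma$ is at Hamming distance at least $n/(2K)-3m\ge3m$ from $\sigma$. ∎

### B. Proof of Lemma 4.2

Put $Y=\log(P_1/P_0)-\lambda$ and $f(t)=-\log\mathbb E_0e^{tY}=\sum_i\psi_t(x_i,y_i)+t\lambda$. The function $f$ is concave, with $0\le f\le G$. Let $t$ maximize it on $[\delta,1-\delta]$, and let $P_t=P_0e^{tY+f(t)}$. The sum in the lemma equals
$$e^{-f(t)}\,\mathbb E_te^{-\phi(Y)},\qquad\phi(y)=\max(ty,-\bar ty).$$
As $\phi$ is 1-Lipschitz, Jensen's inequality bounds this below by $\exp(-G-\phi(\mathbb E_tY)-\sqrt{\mathrm{Var}_tY})$.

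The mean $\mathbb E_tY=-f'(t)$ vanishes at an interior maximizer. At an endpoint, $\phi(\mathbb E_tY)=\delta|f'(t)|\le\delta G/(1-\delta)\le2\delta G$, by concavity.

Let $X_i$ be the log-likelihood ratio of coordinate $i$, and write $\psi_i=\psi_t(x_i,y_i)$. Since $t\pm\delta\in[0,1]$, we have $\mathbb E_t\cosh(\delta X_i)\le e^{\psi_i}$. The function $v\mapsto\cosh\sqrt v$ is convex, and $\operatorname{arccosh}(e^\psi)\le\psi+\sqrt{2\psi}$. Hence $\delta^2\mathbb E_tX_i^2\le4\psi_i+2\psi_i^2$. Sum over $i$, using $\sum_i\psi_i\le G$ and $\psi_i\le G/N$. ∎

### C. Proof of Lemma 4.3

Use the metric $\omega(x,y)=|\arcsin\sqrt x-\arcsin\sqrt y|$, for which $\psi_{1/2}=-\log\cos\omega\ge\omega^2/2$. Fix $h$, and write $J^j=J_{h+j(u_2-u_1)}$ and $w_j=\max_{i\le j}\sqrt{2\gamma_i}$. For $i<j$, the intervals $J^i$ and $J^j$ are within distance $w_j$.

We claim that some nearest pair $(x^0,x^1)$ of $J^0,J^1$ has $x^0$ within $w_j$ of every $J^j$. If $J^0$ and $J^1$ meet, apply Helly's theorem on the line to them and the $w_j$-neighborhoods of the $J^j$, $j\ge2$. If they are disjoint, the $w_j$-neighborhood of $J^j$ meets both, and so contains $x^0$. We can thus choose $x^j\in J^j$ within $w_j$ of $x^0$.

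Suppose that $k\ge1$. Then $\kappa>1$, so $k^{i-1}E_i\le1$ for $2\le i\le d/2$. Also $kE_1\le n$. With (1), these give $w_j^2\le Ck^{1-j}n^{j-d}$ for $j\ge2$, and $w_d^2\le C/n$. Therefore
$$\psi_{1/2}(x^j,x^{j+1})\le Cw_{j+1}^2\le Ck^{-j}n^{j+1-d}.\qquad∎$$

### D. Proof of Lemma 4.4

We first record a consequence of (3), which is also used in Appendix B.

**Claim A.1:** *Assume (P1)–(P3), and let $k=\Theta(k^*)$. Consider $e^{O(k)}$ fixed sums, each of $O(k^sn^{d-s})$ uniformly bounded terms $f_{\mathsf e}(A_{\mathsf e})$ over distinct hyperedges. W.h.p., all of them are within $o(kL)$ of their means.*

Indeed, each sum has variance $O(kL)$. For fixed $\xi>0$, Bernstein's inequality bounds the probability of a deviation $\xi kL$ by $e^{-\Omega(kL)}$, and $L\to\infty$.

*1) The prior.* Fix a small $\delta>0$. Let $k_\alpha=\lfloor(1-\delta)x_\alpha\rfloor$ and $k=\sum_\alpha k_\alpha$. Choose $\sigma^\circ$ so that applying each move $\alpha$ to $k_\alpha$ nodes gives an assignment in $\Sigma$.

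Choose disjoint pools $V_\alpha$ of size $\lfloor n/L\rfloor$, each inside the source class of its move, and let $V$ be their union. Form $T$ from independent uniform $k_\alpha$-subsets of the pools, and apply to each node of $T$ the move of its pool.

For $Q\subseteq\mathsf e\cap V$, let $J_{\mathsf e}(Q)$ be the interval of $\mathsf e$ after moving $Q$. The intervals with $|Q|<s$ meet pairwise. For one move, this follows from the minimality of $s$. For $s=2$, it follows from $E_1=0$ and the absence of conflicts. By Helly's theorem, they have a common point $\theta^0_{\mathsf e}$.

Suppose that $|\mathsf e\cap V|=s$. Each intermediate interval then meets both $J_{\mathsf e}(\varnothing)$ and $J_{\mathsf e}(\mathsf e\cap V)$. If these two meet, all the intervals have a common point. If not, every intermediate interval contains their nearest pair. In both cases, we can take $\theta^0_{\mathsf e}$ to be the first point of a nearest pair $(\theta^0_{\mathsf e},\theta^1_{\mathsf e})$ of these two intervals.

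Define $P_T$ by using $\theta^0_{\mathsf e}$ if $|\mathsf e\cap T|<s$, and $\theta^1_{\mathsf e}$ if $|\mathsf e\cap T|=|\mathsf e\cap V|=s$. In all other cases use any admissible value. Let $\mathcal L_T$ be the likelihood ratio of $P_T$ to $P^0=\bigotimes_{\mathsf e}\mathrm{Ber}(\theta^0_{\mathsf e})$.

*2) Truncation.* For $W\subseteq T$, let $X(W)$ be the part of $\log\mathcal L_T$ from hyperedges with exactly $s$ pool nodes, all in $W$. Let $\mathbf y\le(1-\delta)\mathbf x$ count the nodes of $W$ in each pool. Under $P_T$, the mean of $X(W)$ is at most $(1+o(1))\Phi(\mathbf y)$. Feasibility and homogeneity give $\Phi(\mathbf y)\le(1-\delta)L|W|$. By Claim A.1, there is an event $\mathcal G_T$ of probability $1-o(1)$ on which
$$X(W)\le(1-\delta)L|W|+o(kL)\quad\text{for all }W\subseteq T.$$

Let $T'$ be another possible hidden set. The variable $\mathcal L_{T'}e^{-X(T\cap T')}$ is a product of independent factors. Under $P_T$, those from hyperedges with at most $s$ pool nodes have mean one. There are $O(k^sn^{d-s}/L)$ other nontrivial factors, each of mean $1+O(\rho)$. Hence
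$$\mathbb E_T[\mathcal L_{T'}\mathbb 1_{\mathcal G_T}]\le\exp\big((1-\delta)L|T\cap T'|+o(kL)\big).$$
Under the prior $\pi$, the event $|T\cap T'|=j$ has probability at most $2^k(k/\lfloor n/L\rfloor)^j=e^{-jL+o(kL)}$. Consequently,
$$\sum_{T':\,|T\cap T'|\ge\delta k}\pi(T')\,\mathbb E_T[\mathcal L_{T'}\mathbb 1_{\mathcal G_T}]\le e^{-(\delta^2-o(1))kL}.\tag{6}$$

*3) Conclusion.* The marginal law of $A$ has density $\bar{\mathcal L}=\sum_{T'}\pi(T')\mathcal L_{T'}$ with respect to $P^0$. So $\bar{\mathcal L}\ge1/k$ with probability at least $1-1/k$. By (6), a posterior sample $T'$ satisfies $|T\cap T'|<\delta k$ w.h.p.

The marginals $\mu_v=\mathbb P\{v\in T\mid A\}$ therefore obey $\mathbb E\sum_v\mu_v^2=\mathbb E|T\cap T'|\le2\delta k$. For any estimator with $|\hat T|\le2k$, Cauchy–Schwarz gives $\mathbb E|T\cap\hat T|\le2\sqrt\delta\,k$. Lemma 4.1 yields $n\mathrm R^*\ge(1-2\sqrt\delta)k$. Let $\delta\downarrow0$. ∎

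## APPENDIX B: PROOFS OF THE UPPER BOUND LEMMAS

### A. Proof of Lemma 5.1

Assign the $d$-sets to batches independently, with probabilities $\delta_i$. Since $d-|Q|\ge2$, Hoeffding's inequality bounds the failure probability of each requirement by $2\exp(-2n^{4/3})$. There are $e^{O(n)}$ requirements. ∎

### B. Proof of Lemma 5.2

Let $\sigma\in\Sigma$ have $\mathrm{dist}(\sigma_0,\sigma)=m\ge m_0$, and put $V_{ab}=\{v\mid\sigma_0(v)=a,\ \sigma(v)=b\}$. Join $a$ to $b$ if $|V_{ab}|\ge n/(2K^3)$. This bipartite graph has a perfect matching. Otherwise Hall's theorem would give, for some $j\le K$,
$$j(1-\eta)n'\le(j-1)(1+\eta)n'+n/(2K),$$
which is false.

Relabel $\sigma$ so that the matching is the diagonal. Some $V_{ab}$ with $a\ne b$ has at least $m/K^2$ nodes. Count the hyperedges with $s$ nodes in $V_{ab}$ and the other nodes in diagonal cells. By Lemma 5.1, their total $\psi_{1/2}$ in batch $i$ is at least $c\,\delta_im^sE_s$.

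By (4), $\sigma$ beats $\sigma_0$ with probability at most $\exp(-c\,\delta_im\,m_0^{s-1}E_s)$. Up to relabeling, at most $(enK/m_0)^m$ assignments are at distance $m$. Sum the geometric series. ∎

### C. Proof of Lemma 5.3

*1) The estimator.* The candidates are the $\sigma\in\Sigma$ with $d_H(\sigma,\tilde\sigma)\le m_0$, and the distance is $d_H$. Let $Z'(\sigma,\sigma')$ be the sum of $z_{\mathsf e}(\sigma,\sigma')$ over hyperedges of the batch that contain exactly one node where $\sigma$ and $\sigma'$ differ. Say that $\sigma'$ beats $\sigma$ if
$$Z'(\sigma,\sigma')\ge\Lambda\big(d_H(\sigma',\tilde\sigma)-d_H(\sigma,\tilde\sigma)\big).$$
Both sides are antisymmetric, so this is a tournament.

Relabel $\sigma_0$ to be a candidate, and let $T$ be the set where it differs from $\tilde\sigma$. We bound $\mathbb E\,\mathrm{rad}(\sigma_0)$. Below, all patches are patches of $\sigma_0$ of size at most $2m_0=2n\Lambda^4e^{-\Lambda}$.

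*2) Dominating variables.* Fix a small $\delta>0$, and put $M=\delta^{-1}\log(1/\delta)$. Realize $A_{\mathsf e}=\mathbb 1\{U_{\mathsf e}\le\theta_{\mathsf e}\}$ with independent uniform variables $U_{\mathsf e}$.

Suppose that $\mathsf e$ meets $W(\tau)$ once, and let $(x,y)$ be a nearest pair of $J_{\sigma_0}(\mathsf e),J_\tau(\mathsf e)$. Let $z$ be the corresponding log-likelihood ratio evaluated at $\mathbb 1\{U_{\mathsf e}\le x\}$, and put $X=\max(z,-M)$. By monotonicity, $z_{\mathsf e}(\sigma_0,\tau)\le X$.

Write $\psi=\psi_{1/2}(x,y)\le\gamma_1=o(1)$. We have $\mathbb Ee^z=1$ and $\mathbb E(1-e^{z/2})^2\le2\psi$, so $\mathbb P\{z<-M\}\le8\psi$. Concavity gives $\psi_t\le2\psi$. For $t\in[\delta,1-\delta]$ it follows that
$$\mathbb Ee^{tX}\le e^{-\psi_t(x,y)}+8\delta\psi\le e^{-\psi_t(x,y)+9\delta\psi}.\tag{7}$$
The function $e^{-\max(z,-M)/\delta}-1+(e^z-1)/\delta$ vanishes to second order at $0$, is bounded at $-\infty$, and is $O(e^z)$ at $+\infty$. It is thus at most $C_\delta(1-e^{z/2})^2$, which gives
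$$\mathbb Ee^{-X/\delta}\le1+2C_\delta\psi.\tag{8}$$

Let $Y(\tau)\ge Z'(\sigma_0,\tau)$ be the sum of these variables $X$ over the batch. By (7) and Lemma 5.1,
$$\mathbb Ee^{tY(\tau)}\le\exp\big(-|\tau|(E_1(t)-10\delta F)\big).\tag{9}$$

*3) Splitting a patch.* Split $\tau$ into its changes $\tau_1$ outside $T$ and its changes $\tau_2$ inside $T$. Then
$$Y(\tau)=Y(\tau_1)+Y(\tau_2)+\Gamma_1+\Gamma_2,$$
where $-\Gamma_i$ is the part of $Y(\tau_i)$ from hyperedges that also meet $W(\tau_{3-i})$. Each $\Gamma_i$ has at most $|\tau|^2n^{d-2}$ independent terms. By (8), $\mathbb Ee^{\Gamma_i/\delta}\le\exp(C|\tau|^2E_1/n)=e^{o(|\tau|)}$. Define
$$G_1=Y(\tau_1)+(3\delta F-\Lambda)|\tau_1|,\qquad G_2=Y(\tau_2)+(3\delta F+\Lambda)|\tau_2|,\qquad G_{2+i}=\Gamma_i-\delta F|\tau|.$$
If $\tau$ beats $\sigma_0$, then $Y(\tau)\ge\Lambda(|\tau_1|-|\tau_2|)$, and so $\sum_{i=1}^4G_i\ge\delta F|\tau|$. Thus $\delta F\,\mathrm{rad}(\sigma_0)\le\sum_i\max G_i$.

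The maximum defining $F$ is attained in $[\frac12,1]$. By concavity, some $t\in[\delta,1-\delta]$ has $E_1(t)+t\Lambda\ge(1-\delta)F$. Apply (5) and (9) to $G_1$ with parameter $t$, and to $G_2$ with parameter $\bar t$ and $n_0=|T|\le m_0$. Since $E_1(\bar t)=E_1(t)$,
$$\mathbb E\max G_1\le\frac{nK}\delta e^{-E_1(t)-t\Lambda+13\delta F},\qquad\mathbb E\max G_2\le\frac{m_0K}\delta e^{-E_1(t)+\bar t\Lambda+13\delta F}.$$
Both are at most $\delta^{-1}nK\Lambda^4e^{-(1-14\delta)F}$. With parameter $1/\delta$, (5) bounds each of the other two expectations by $nKe^{-F+o(1)}$. The estimator does not depend on $\delta$, so we may let $\delta\downarrow0$. ∎

### D. Proof of Lemma 5.4

Write $k=k^*$. For $\alpha=(a\to b)$, let $T_\alpha=\{v\mid\tilde\sigma(v)=a,\ \sigma(v)=b\}$, and let $T=\bigcup_\alpha T_\alpha$. The *profile* of $W\subseteq T$ is the vector $(|W\cap T_\alpha|)_\alpha$.

We use the large batch to find a set $U$ of $O(k)$ nodes such that the profile of $T\setminus U$ is nearly feasible. The small batch then labels $U$. Constants in the intermediate estimates may depend on $\delta$ and $M$.

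*1) Removing conflicts.* Let $\pi_{\mathsf e}(h)$ be the posterior probability of $h_\sigma(\mathsf e)=h$, given the large batch. We claim that, whenever $J_h\cap J_{h'}=\varnothing$,
$$\sum_{\mathsf e\text{ in the large batch}}\mathbb E\min\{\pi_{\mathsf e}(h),\pi_{\mathsf e}(h')\}\le Ck^sn^{d-s}.\tag{10}$$

Reveal the batch in a fixed order. Given $\sigma$ and the past, the mean of $A_{\mathsf e}$ lies in $J_\sigma(\mathsf e)$. Its mean given only the past is $O(\rho)$, and is at distance at least $c\rho$ from one of $J_h,J_{h'}$. Since $D(x\|y)\ge(x-y)^2/(2\max(x,y))$,
$$I(\sigma;A_{\mathsf e}\mid\text{past})\ge c\rho\,\mathbb E\min\big\{\mathbb P(h_\sigma(\mathsf e)=h\mid\text{past}),\ \mathbb P(h_\sigma(\mathsf e)=h'\mid\text{past})\big\}.$$
By concavity of the minimum, conditioning on the whole batch can only decrease the right side. The left sides sum to at most the entropy $H(\sigma)=O(kL)$. Now (3) gives (10).

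Let $\mu_v$ be the posterior probability that $v\in T$. For a small constant $\zeta$, put $U_1=\{v\mid\mu_v>\zeta\}$, so that $|U_1|\le Mk/\zeta$. Draw an independent posterior sample $\sigma'$, with corresponding sets $T'_\alpha$ and $T'$. Then
$$\mathbb E|(T\cap T')\setminus U_1|=\mathbb E\sum_{v\notin U_1}\mu_v^2\le\zeta Mk.\tag{11}$$

Let $(\alpha,\beta)$ conflict, and let $h,h'$ be the two histograms in (2). Consider the hyperedges of the batch that avoid $U_1$ and have $\tilde\sigma$-histogram $g+(s-1)\alpha^-+\beta^-$. This histogram differs from both $h$ and $h'$, so $\pi_{\mathsf e}(h),\pi_{\mathsf e}(h')\le d\zeta$. Let $\mathcal N$ count those with $h_\sigma(\mathsf e)=h$ and $h_{\sigma'}(\mathsf e)=h'$. By (10),
$$\mathbb E\mathcal N\le C\zeta k^sn^{d-s}.$$

Suppose that $T_\alpha\setminus U_1$ and $T'_\beta\setminus U_1$ each have at least $2\delta k$ nodes, while $|(T\cap T')\setminus U_1|\le\delta k$. Choose $s-1$ nodes from $T_\alpha\setminus(T'\cup U_1)$ and one from $T'_\beta\setminus(T\cup U_1)$. Complete them with nodes of histogram $g$ outside $T\cup T'\cup U_1$. By Lemma 5.1, this gives $\mathcal N\ge ck^sn^{d-s}$, where $c$ does not depend on $\zeta$.

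Let $p_\alpha$ be the posterior probability that $|T_\alpha\setminus U_1|\ge2\delta k$. Markov's inequality, applied to $\mathcal N$ and to (11), yields $\mathbb E[p_\alpha p_\beta]\le C\zeta$. The two size events thus hold together for $\sigma$ with probability at most $\mathbb E\min(p_\alpha,p_\beta)\le\sqrt{C\zeta}$. Fix $\zeta$ so small that, except with probability $\delta/M$,
$$\{\alpha:\ |T_\alpha\setminus U_1|\ge2\delta k\}\ \text{contains no conflicting pair}.\tag{12}$$

*2) Removing informative subsets.* Consider the patches $\tau$ of $\tilde\sigma$ with $\delta k\le|\tau|\le Mk$. Let $X(\tau)$ be the sum of $z_{\mathsf e}(\tilde\sigma,\tau)$ over hyperedges of the large batch with exactly $s$ nodes in $W(\tau)$. *Flag* $\tau$ if $X(\tau)\ge(1+\delta)L|\tau|$. For each fixed $(\sigma,\theta)$, the following hold w.h.p.

(a) *Every such patch that agrees with $\sigma$ on $W(\tau)$, and whose profile $\mathbf y$ has $\Phi(\mathbf y)\ge(1+5\delta)L|\mathbf y|$, is flagged.*

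Only $o(k^sn^{d-s})$ of its hyperedges meet $T\setminus W(\tau)$, and each contributes $O(\rho)$ to the mean. By (4) and Lemma 5.1, $\mathbb EX(\tau)\ge(1-2\delta)\Phi(\mathbf y)-o(kL)$. We have $(1-2\delta)(1+5\delta)\ge1+2\delta$ for $\delta\le1/10$. There are at most $2^{Mk}$ such patches, so Claim A.1 applies.

(b) *For a small constant $\xi$, no patch with $|W(\tau)\cap T|\le\xi k$ is flagged.*

In $\mathbb Ee^{X(\tau)}$, hyperedges avoiding $T$ contribute factors at most one, by (4). At most $C\xi k^sn^{d-s}$ others remain, each contributing $1+O(\rho)$. Hence $\mathbb Ee^{X(\tau)}\le e^{C\xi kL}$, with $C$ independent of $\xi$. There are at most $e^{(1+o(1))wL}$ patches of size $w\in[\delta k,Mk]$. A union bound proves (b) once $C\xi\le\delta^2/2$.

Take a maximal family of flagged patches with disjoint supports, and let $U_2$ be the union of these supports. By (b), $|U_2|\le M^2k/\xi$. Put $U=U_1\cup U_2$, and let $\mathbf x$ be the profile of $T\setminus U$.

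By (a), maximality and rounding, every real $\mathbf y$ with $0\le\mathbf y\le\mathbf x$ and $|\mathbf y|\ge2\delta k$ satisfies $\Phi(\mathbf y)\le(1+6\delta)L|\mathbf y|$. For small $\delta$ this also holds when $|\mathbf y|<2\delta k$, because $\Phi(\mathbf y)\le C'(|\mathbf y|/k)^{s-1}L|\mathbf y|$ with $C'$ independent of $\delta$.

Delete the coordinates of $\mathbf x$ below $2\delta k$, and divide by $1+6\delta$. On the event (12), the resulting vector is feasible, since $\Phi$ is homogeneous of degree $s\ge2$. Therefore
$$|T\setminus U|\le(1+6\delta+2K^2\delta)k.\tag{13}$$

*3) Labeling $U$.* For each pair $\{a,b\}$, fix $g$ with $J_{g+su_a}\cap J_{g+su_b}=\varnothing$. Let $W\subseteq U$ have $\lceil\delta k\rceil$ nodes. Average $A_{\mathsf e}$ over hyperedges of the small batch that have $s$ nodes in $W$ and whose other nodes lie outside $U$, with $\tilde\sigma$-histogram $g$. Say that $W$ *prefers* $a$ to $b$ if this average is strictly closer to $J_{g+su_a}$ than to $J_{g+su_b}$.

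Call a labeling of $U$ *consistent* if every monochromatic $W$ of this size prefers its own label to all others. Condition on $(\sigma,\theta)$ and the large batch. If $\sigma\equiv a$ on $W$, the mean of the average is within $o(\rho)$ of $J_{g+su_a}$. By Claim A.1, applied to the $e^{O(k)}$ subsets of $U$, the true labeling is consistent w.h.p.

Two consistent labelings differ on at most $K^2\delta k$ nodes. Otherwise some $W$ would prefer $a$ to $b$ and also $b$ to $a$.

Output a consistent labeling on $U$, and $\tilde\sigma$ elsewhere. If none exists, or if $|U_2|>M^2k/\xi$, output $\tilde\sigma$. The number of errors is always $O(k)$, so the events of probability $o(1)$ cost $o(k)$. The failure of (12) costs at most $(\delta/M)Mk=\delta k$. Together with (13), the expected number of errors is at most $(1+7\delta+3K^2\delta+o(1))k$. ∎
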